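# Slate Propensities below $2^K$: Bidirectional Flow Weights and the Optimal Query Exponent for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

A slate recommender usually generates its $K$ items one at a time, even when the reward ignores their order. Off-policy evaluation then benefits from weighting each logged slate by a ratio of unordered propensities. Xie et al. (2026) compute these propensities for set-sufficient policies with $2^K-1$ policy queries, and show that deterministic exact computation needs that many. We show that unbiased evaluation needs exponentially fewer when the catalog size $M$ is proportional to $K$. For every pair of set-sufficient policies, we construct a nonnegative weight that is exactly unbiased on every logged slate and whose added variance can be made arbitrarily small. At fixed accuracy it costs $O(K^2b^K)$ queries on average over the log, where $b=b(M/K)<2$ is explicit. For example, $b<1.8$ when $M\le 2K$ and $b<1.9$ when $M\le4K$. For all $M\ge4K$ this base is optimal: every estimator of the policy value needs $\Omega(b^K/\sqrt K)$ queries, however many slates are logged. The upper bound rests on an entropy inequality for two random subsets of a random slate.

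## 1 Introduction

Recommendation policies are often screened on old logs before any user sees them. The usual tool for this off-policy evaluation (OPE) is importance sampling (IS), which multiplies each logged reward by a ratio of target and logging probabilities. For a generator that emits one item at a time, the readily available ratio belongs to the realized ordering. When the reward depends only on the chosen set, the ratio of set probabilities is also valid and has no larger variance.

Xie et al. (2026) made this second ratio computable for policies whose next choice depends on the picked set but not on its order. Their algorithm, Forward-DP, sweeps over all subsets of the logged slate in $O((M+K)2^K)$ time. They also prove that a deterministic exact algorithm must query all $2^K-1$ proper subsets in the worst case.

OPE asks for less than this lower bound assumes. A random weight suffices if it has the right mean and a small variance. Moreover, slates come from the logger, so the relevant cost is an average. Our starting point is that no policy can make most slates maximally hard. A hard slate has many subsets that are easy to reach from the empty set, and many subsets from which the slate is easy to reach. Different slates must share these subsets, and an entropy inequality limits how often both conditions can hold.

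We turn this observation into Bi-Flow, which combines a backward beam search with forward simulation. It applies to the same policies as Forward-DP and lowers the base of the expected cost from $2$ to an explicit $b(M/K)$ (Theorem 2). We then prove that this base cannot be improved for any $M\ge4K$, either for propensity approximation or for value estimation by any method (Theorem 5). The contribution is theoretical and the gain is asymptotic in $K$. We report no experiments.

## 2 Problem setup

**Slate OPE.** Fix $2\le K\le M$. Given a context $x$, a policy picks $K$ distinct items from $[M]$ in sequence. Following Xie et al. (2026), we call a policy $\mu$ *set-sufficient* if its next-item distribution $\mu(\cdot\mid x,U)$ depends on earlier picks only through their set $U$. All policies below are set-sufficient and are specified at every $U$ with $|U|<K$. We omit $x$ when it is fixed.

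The log consists of $N$ independent records. Each holds a context, an ordered slate drawn from the logger $\beta$, and a reward $R$. The law of $R$ depends only on the context and the unordered slate $S$. The goal is the expected reward $V(\pi)$ of a target policy $\pi$. Write $\mu(S)$ for the probability of the unordered slate and put
$$W(S)=\frac{\pi(S)}{\beta(S)},\qquad \widehat V_{\rm DAG}=\frac1N\sum_{n=1}^N W(x_n,S_n)R_n .$$
This estimator is unbiased under the support condition that $\beta(S)=0$ implies $\pi(S)=0$.

**Flows.** The forward flow $F_\mu(U)$ is the probability that the first $|U|$ picks form $U$. It satisfies the Forward-DP recursion
$$F_\mu(\emptyset)=1,\qquad F_\mu(U)=\sum_{a\in U}F_\mu(U\setminus\{a\})\,\mu(a\mid U\setminus\{a\}).\tag{1}$$
The backward flow $B_\mu(U,S)$ is the probability that generation started at $U$ ends in $S$. For every $t\le K$ and every $U$,
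$$\sum_{U'\subseteq[M],\,|U'|=t}F_\mu(U')=1,\qquad \sum_{S}B_\mu(U,S)=1.\tag{2}$$

**Query model.** As in Xie et al., one query returns the whole distribution $\mu(\cdot\mid x,U)$. For running times, we charge unit cost for real arithmetic and for a uniform, binomial or Poisson draw.

**The base.** Let $m=M/K$, and let $h(s)=-s\ln s-(1-s)\ln(1-s)$. For $m\ge4$ and $0\le s\le\frac12$, define
$$z_m(s)=m\Big[h\Big(\frac{1-s}m\Big)-h\Big(\frac sm\Big)\Big]=\int_s^{1-s}\ln\frac{m-w}{w}\,dw .$$
The equation $z_m(\tau)=h(\tau)$ has a unique root, which lies in $(\frac13,\frac12)$. Set
$$b(m)=e^{h(\tau)}<2.\tag{3}$$
For smaller catalogs, set $b(m)=b(4)$ if $2<m<4$, and $b(m)=(72/7)^{1/4}$ if $m\le2$. Throughout, $\Lambda=b(m)^K$.

| $M/K$ | $\le2$ | $4$ | $8$ | $16$ | $100$ |
|---|---|---|---|---|---|
| $b$ (rounded) | 1.791 | 1.895 | 1.941 | 1.962 | 1.983 |

As $m\to\infty$,
$$\Lambda=2^K\exp\Big(-\frac{(1+o(1))\,K}{2(\log_2m)^2}\Big).\tag{4}$$
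The saving over $2^K$ is therefore exponential when $M=O(K)$, and still superpolynomial when $M$ is polynomial in $K$. Appendix A.1 verifies these properties of $b$.

## 3 Method

For a given slate, we build a Poisson process whose rate is exactly its unknown propensity. Comparing the processes of the two policies gives an unbiased weight. The main work is to bound the number of subsets that this simulation visits.

### 3.1 Bidirectional flow weights

**Backward pass.** Fix a policy $\mu$, a slate $S$, and the beam width $D=\lfloor\Lambda\rfloor+1$. Start from $\mathcal E_K=\{S\}$ and $\tilde B(S)=1$. For $t=K-1,\dots,0$ and $U\subset S$ with $|U|=t$, define
$$\tilde B(U)=\sum_{a\notin U:\ U\cup\{a\}\in\mathcal E_{t+1}}\mu(a\mid U)\,\tilde B(U\cup\{a\}).\tag{5}$$
At most $KD$ sets per layer have a nonempty sum, and only those are queried.

For $t\ge1$, the beam $\mathcal E_t$ consists of the $D$ sets with the largest positive values of $\tilde B$, or all sets with positive value if there are fewer. Ties are broken by a fixed rule. The beam $\mathcal E_0$ has no members. Record what the beam leaves out:
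$$\mathrm{res}(U)=\tilde B(U)\,\mathbf 1\{U\notin\mathcal E_{|U|}\},\qquad g_t=\max_{|U|=t}\mathrm{res}(U),\qquad g(S)=\max_{1\le t<K}g_t .$$

**Forward clock.** For each $t=0,\dots,K-1$, create an independent Poisson stream of tokens with rate $g_t$. A token of stream $t$ takes $t$ steps of $\mu$ from $\emptyset$, and is discarded as soon as it picks an item outside $S$. If it ends at $U\subset S$, it produces a *tick* at its creation time with probability $\mathrm{res}(U)/g_t$.

**Proposition 1 (Exact clock).** *The ticks form a Poisson process of rate $\mu(S)$. If $g(S)>0$, there are $D$ distinct sets $Y\subset S$ with $B_\mu(Y,S)\ge g(S)$.*

The first assertion is a Poissonized form of the residual identity of Banerjee and Lofgren (2015). Appendix A.2 gives the proof. The stopping rule below is that of Huber (2017).

> **Algorithm 1: Bi-Flow for one logged slate**
>
> *Input:* a slate $S$ with $\beta(S)>0$, oracles for $\beta$ and $\pi$, and an integer $k\ge1$. All oracle answers are cached.
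>
> 1. Run the backward pass for $\beta$ and for $\pi$.
> 2. Simulate the clock of $\beta$ on the windows $[0,k],(k,2k],(2k,4k],\dots$ until at least $k$ ticks have occurred. Let $T$ be the time of the $k$th tick.
> 3. Independently simulate the clock of $\pi$ on $[0,T]$.
> 4. Return $\widehat W=(\text{number of ticks of }\pi)/k$.

Within a window, tokens of one stream that occupy the same subset are moved together by a multinomial draw. The cost thus depends on the number of occupied subsets, which can be far smaller than the number of tokens.

**Theorem 2 (Unbiased weights below $2^K$).** *Let $\beta$ and $\pi$ be arbitrary set-sufficient policies.*

*(i) For every slate with $\beta(S)>0$,*
$$\mathbb E[\widehat W\mid S]=W(S),\qquad \mathrm{Var}(\widehat W\mid S)=\frac{W(S)+W(S)^2}{k}.$$
*For $k\ge3$, the estimate $(k-1)/T$ has mean $\beta(S)$ and variance $\beta(S)^2/(k-2)$.*

*(ii) For $S\sim\beta$, the expected number of queries to each policy is at most*
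$$7kK^2\,b(M/K)^K,$$
*and the expected time is at most $k\,b(M/K)^K\,\mathrm{poly}(M)$. No run makes more than $2^K-1$ queries to either policy.*

Appendix A.5 contains the proof. The cost bound needs no overlap condition, no lower bound on probabilities, and no smoothness of the policies.

**Effect on the OPE estimator.** Let $\widehat V_{\rm BF}=N^{-1}\sum_n\widehat W_nR_n$, with independent simulations for different records. Under the support condition, part (i) makes this estimator unbiased. Conditioning on $(x,S,R)$ gives
$$N\,\mathrm{Var}(\widehat V_{\rm BF})=N\,\mathrm{Var}(\widehat V_{\rm DAG})+\frac1k\,\mathbb E\big[(W+W^2)R^2\big].\tag{6}$$
If $|R|\le1$, the last term is at most $\frac2k\mathbb E[W^2]$, since $\mathbb E[W]=1\le\mathbb E[W^2]$. Only the laws of the unordered slates enter (6). The ordering-nuisance variance identified by Xie et al. is absent for every $k$, however differently the two policies order their items.

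### 3.2 Why few subsets are visited

Write $\mathsf H$ and $\mathsf I$ for Shannon entropy and mutual information, in nats.

**Proposition 3 (Two-subset entropy inequality).** *Let $S$ be any random $K$-subset of $[M]$, and let $U$ and $Y$ be any random subsets of $S$. Then*
$$\min\big\{\mathsf H(U\mid S),\ \mathsf H(Y\mid S),\ \mathsf I(S;Y)-\mathsf I(S;U)\big\}\le\ln\Lambda .$$

In words, if both subsets are very diffuse inside the slate, neither can reveal much more about the slate than the other. The proof, in Appendix A.3, reduces the claim to a one-coordinate inequality.

To apply it, define for $\beta(S)>0$
$$C(S)=\sum_{U\subsetneq S}\min\Big\{1,\ \frac{3kK\,F_\mu(U)\,g(S)}{\beta(S)}\Big\},\tag{7}$$
where $g$ comes from the backward pass of $\mu$. Appendix A.5 shows that $C(S)$ bounds the expected number of subsets that the clock of $\mu$ queries.

**Proposition 4 (Average forward cost).** *For every set-sufficient $\mu$ and every distribution $\beta$ on slates,*
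$$\mathbb E_{S\sim\beta}\,C(S)\le D+3kK^2\Lambda .$$

The proof, in Appendix A.4, draws $U$ in proportion to the forward work and draws $Y$ from the backward beam.

### 3.3 A matching lower bound

**Theorem 5 (Optimality of the base).** *There is an absolute constant $c_0>0$ such that the following hold for all $K\ge3$ and $M\ge4K$.*

*(a) Propensities. Consider a randomized algorithm that receives an oracle for a set-sufficient policy $\mu$ and an ordered slate of positive probability. Suppose that, on every such input, it returns the unordered propensity within a factor $2$ with probability at least $2/3$. Then for some $\mu$ it makes at least $c_0\Lambda/\sqrt K$ queries in expectation when the ordered slate is drawn from $\mu$.*

*(b) Policy values. Consider instances with an arbitrary finite context set, the uniform logger, rewards in $\{0,1\}$, and $\mathbb E_\beta[W^2]\le2^{11}m^2$. Suppose that an estimator reads $N$ logged records and makes at most $Q$ target queries in total. If on every such instance it is within $1/4$ of $V(\pi)$ with probability at least $2/3$, then $Q\ge c_0\Lambda/\sqrt K$, whatever the value of $N$.*

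The proof is deferred to Appendix A.6. The hard target picks its first and last items uniformly and follows a hidden random rule in between. Evaluating it requires deciding whether some path of that rule stays inside the logged slate.

By Chebyshev's inequality, Theorem 2 with constant $k$ matches part (a) up to a factor $O(K^{5/2})$. For part (b), take $k=1$ and $N=O(m^2)$ in (6), and stop once the cost exceeds a large constant times its expected bound. This solves the problem with $O(m^2K^2\Lambda)$ queries. For fixed $M/K\ge4$, both problems therefore have query complexity $b(M/K)^K$ up to polynomial factors in $K$.

**Comparison to alternatives.** Forward-DP makes $2^K-1$ queries on every slate. Plain rollout sampling needs about $1/\beta(S)$ rollouts, which averages to $\binom MK$ for a logger with full support.

The bidirectional estimator of Banerjee and Lofgren (2015) resolves probabilities of size $\delta$, for a uniformly random target state, at a cost proportional to $\delta^{-1/2}$. At $\delta=1/\binom MK$ this is $\binom MK^{1/2}$ up to polynomial factors. That guarantee gives no exponential improvement on Forward-DP once $M\ge2K$. At $M=4K$ it is about $3.08^K$, compared with $1.895^K$ here.

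## 4 Related work

**Conditional IS and unordered propensities.** Replacing a likelihood ratio by its conditional expectation is the principle of conditional IS (Rowland et al., 2020). Xie et al. (2026) is the closest earlier work. We take from it the set-sufficient model, the oracle, recursion (1) and the estimator $\widehat V_{\rm DAG}$. For fixed-score Plackett–Luce policies, unordered probabilities have one-dimensional integral representations (Kool et al., 2020; Ma et al., 2021). These do not cover scores that change with the picked set.

**Bidirectional estimation and inverse sampling.** Combining backward pushes with forward walks is due to Lofgren et al. (2016) and Banerjee and Lofgren (2015). Bertram et al. (2025) determine the complexity of the corresponding problem for discounted walks on general directed graphs. Stopping a thinned Poisson process at its $k$th point is Huber's (2017) method, and simulating a policy to estimate inverse propensities appears in Neu and Bartók (2013). Our contribution is the analysis of these tools on the subset lattice, through Propositions 3 and 4, together with the matching lower bound.

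**Proof techniques.** The coordinate decomposition in Proposition 3 is the telescoping form of the sum identity of Csiszár and Körner (1978). The covariance estimate in the lower bound adapts the resampling argument of O'Donnell et al. (2005). The interpolation over records uses the Margulis–Russo derivative formula (Russo, 1981).

## 5 Conclusion

Unbiased weights for unordered slates do not require visiting the whole subset DAG. For all set-sufficient policies, Bi-Flow comes arbitrarily close to the variance of exact forward-flow weighting at an expected cost with base $b(M/K)<2$. For $M\ge4K$, no propensity algorithm and no value estimator achieves a smaller base.

The optimal base for $M<4K$ and the exact polynomial factors remain open.

## A Proofs

### A.1 Properties of the base

Let $m\ge4$. On $[0,\frac12]$, the function $z_m$ decreases strictly to $0$, while $h$ increases strictly. Also, $z_m$ increases with $m$. The integrand of $z_4$ is convex, so
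$$z_m(\tfrac13)\ge z_4(\tfrac13)\ge\tfrac13\ln7>\tfrac13\ln\tfrac{27}4=h(\tfrac13).$$
Hence $\tau$ exists, is unique, and lies in $(\frac13,\frac12)$. It follows also that $b$ increases on $[4,\infty)$. The inequalities $z_4(0.34)<0.63<h(0.34)<\ln1.9$ give $b(4)<1.9$.

Finally, $h(\tau)=z_m(\tau)=(1-2\tau)(\ln m+O(1))$. As $m\to\infty$, this forces $\tau\to\frac12$ and $1-2\tau\sim1/\log_2m$. Equation (4) follows from $\ln2-h(\tau)\sim(1-2\tau)^2/2$.

### A.2 Proof of Proposition 1

Let $\Sigma_t=\sum_{Y\in\mathcal E_t}F_\mu(Y)\tilde B(Y)$, so that $\Sigma_K=\mu(S)$ and $\Sigma_0=0$. Substituting (5) and then using (1) gives
$$\sum_{U\subset S,\,|U|=t}F_\mu(U)\tilde B(U)=\Sigma_{t+1}.$$
By Poisson thinning, the ticks of stream $t$ form a Poisson process of rate
$$\sum_{U\subset S,\,|U|=t}F_\mu(U)\,\mathrm{res}(U)=\Sigma_{t+1}-\Sigma_t .$$
The streams are independent, and their rates sum to $\mu(S)$.

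The flow $B_\mu(\cdot,S)$ obeys (5) with the sum taken over all $a\in S\setminus U$. Downward induction therefore gives $\tilde B(U)\le B_\mu(U,S)$. If $g(S)=g_t>0$ with $t\ge1$, then a set of value $g_t$ was left out of $\mathcal E_t$. So $\mathcal E_t$ has $D$ members, each of value at least $g_t$. ∎

### A.3 Proof of Proposition 3

Fix constants $\alpha_+>1$ and $\alpha_->0$, to be chosen later. For $r\ge0$ and $w\in[0,1]$, define
$$\Phi(r,w)=\int_{1/2}^w\ln\Big(1+\frac r{1-s}\Big)ds,\qquad \psi_\pm(r)=\max_{0\le w\le1}\big\{\pm\Phi(r,w)+\alpha_\pm h(w)\big\}.$$

**Step 1: reduction to one coordinate.** Suppose that, for some $\kappa$ and some $\theta\ge0$,
$$\psi_+(r)+\psi_-(r)\le\kappa+\theta r\qquad\text{for all }r\ge0.\tag{8}$$
We show that the minimum in the proposition is then at most
$$K\,\frac{\kappa+\theta(m-1)}{1+\alpha_++\alpha_-}.\tag{9}$$

Only the laws of $(S,U)$ and $(S,Y)$ matter, so take $U$ and $Y$ independent given $S$. Identify sets with their indicator vectors in $\{0,1\}^M$, and let $Z_i=(Y_{<i},U_{>i})$. Telescoping gives
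$$\mathsf H(Y)-\mathsf H(U)=\sum_i\big[\mathsf H(Y_{\le i},U_{>i})-\mathsf H(Y_{<i},U_{\ge i})\big]=\sum_i\big[\mathsf H(Y_i\mid Z_i)-\mathsf H(U_i\mid Z_i)\big].$$
The chain rule and conditional independence give
$$\mathsf H(U\mid S)=\sum_i\mathsf H(U_i\mid S,Z_i)\le\sum_i\mathsf H(U_i\mid S_i,Z_i),$$
and the same holds for $Y$.

Given $Z_i$, let $p$ be the probability that $S_i=1$. Let $pu$ and $pv$ be the probabilities that $U_i=1$ and $Y_i=1$, where $u,v\in[0,1]$. Then
$$\begin{aligned}
&\mathsf I(S;Y)-\mathsf I(S;U)+\alpha_-\mathsf H(U\mid S)+\alpha_+\mathsf H(Y\mid S)\\
&\quad=\mathsf H(Y)-\mathsf H(U)+(\alpha_-+1)\mathsf H(U\mid S)+(\alpha_+-1)\mathsf H(Y\mid S)\\
&\quad\le\sum_i\mathbb E\big[h(pv)-h(pu)+(\alpha_-+1)\,p\,h(u)+(\alpha_+-1)\,p\,h(v)\big].
\end{aligned}\tag{10}$$

For $p>0$, put $r=1/p-1$. The derivative of $w\mapsto h(pw)-p\,h(w)$ is $p\,\partial_w\Phi(r,w)$. The last bracket in (10) therefore equals
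$$p\big[\Phi(r,v)+\alpha_+h(v)-\Phi(r,u)+\alpha_-h(u)\big],$$
which by (8) is at most $\kappa p+\theta(1-p)$. For $p=0$ the bracket vanishes, and the same bound holds.

Since $\sum_i\mathbb P(S_i=1)=K$, the right side of (10) is at most $\kappa K+\theta(M-K)$. The left side is at least $1+\alpha_++\alpha_-$ times the minimum. This proves (9).

**Step 2: the shape of $\psi_\pm$.** Fix a sign $\varepsilon\in\{+1,-1\}$, and write $\alpha$ and $\psi$ for the corresponding constant and function. Let $o=w/(1-w)$. The derivative in $w$ of the objective defining $\psi$ is
$$\varepsilon\big[\ln(1+r(1+o))-\ln o^{\varepsilon\alpha}\big].$$
It has the sign of $\varepsilon(r-\varrho(o))$, where $\varrho(o)=(o^{\varepsilon\alpha}-1)/(1+o)$.

- If $\varepsilon=+1$, then $\varrho<0$ on $(0,1)$. On $[1,\infty)$ it rises from $0$ to $\infty$ with positive derivative, because $\alpha>1$.
- If $\varepsilon=-1$, then $\varrho<0$ on $(1,\infty)$. On $(0,1]$ it falls from $\infty$ to $0$ with negative derivative.

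In both cases the maximizer is the unique solution of $\varrho(o)=r$. It is smooth in $r$ and moves monotonically away from $o=1$ as $r$ grows. In particular, $\psi(0)=\alpha\ln2$.

At the maximizer, $r+1-w=o^{\varepsilon\alpha}/(1+o)$. Differentiating along it gives
$$\psi'(r)=\varepsilon\int_{1/2}^w\frac{ds}{r+1-s}=\varepsilon\ln\Big(1+\frac{o-1}{2o^{\varepsilon\alpha}}\Big)\ge0.\tag{11}$$
This is an increasing function of $|o-1|\,o^{-\varepsilon\alpha}$. As $r$ grows, that quantity first rises strictly and then falls strictly. Hence $\psi'$ does the same.

We use this shape as follows. Let $r_0>0$ and $\chi(r)=\psi(r)-r\psi'(r_0)$. Then
$$\chi(r_0)\ge\chi(0)\quad\Longrightarrow\quad\chi(r)\le\chi(r_0)\ \text{ for all }r\ge0.\tag{12}$$
Indeed, if $r_0$ were at or before the peak of $\psi'$, then $\chi$ would decrease strictly on $[0,r_0]$, contrary to the hypothesis. So $r_0$ is past the peak. Then $\chi$ first decreases and then increases on $[0,r_0]$, and it decreases after $r_0$. This proves (12).

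**Step 3: the case $m\ge4$.** Put
$$r_0=m-1,\qquad \xi(s)=1+\frac{r_0}{1-s},\qquad \ell=\ln\frac{1-\tau}\tau,\qquad w_+=1-\tau,\qquad w_-=\tau,$$
and choose $\alpha_\pm=\ln\xi(w_\pm)/\ell$. We have $\alpha_+>1$, because $\xi(w_+)\ge7$ and $\ell<\ln2$. By the first-order condition of Step 2, $w_\pm$ is the maximizer in $\psi_\pm(r_0)$.

We check the hypothesis of (12) for each sign. Write $w_0$ for the relevant $w_\pm$. Let $I$ be the interval between $\frac12$ and $w_0$, and let $\langle\cdot\rangle$ denote the average over $I$. By (11),
$$\chi(r_0)-\chi(0)=|I|\,\big\langle\ln\xi-1+1/\xi\big\rangle-\alpha\big(\ln2-h(w_0)\big).$$
The function $|\ln\frac s{1-s}|$ is convex on $I$, with endpoint values $0$ and $\ell$. Its integral over $I$ is $\ln2-h(w_0)$, which is therefore at most $|I|\ell/2$. So it suffices to prove
$$\langle\omega(\xi)\rangle+\tfrac12\big\langle\ln(\xi/\xi(w_0))\big\rangle\ge0,\qquad\text{where }\ \omega(y)=\tfrac12\ln y-1+\tfrac1y .\tag{13}$$
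Note that $\omega$ increases on $[2,\infty)$.

For $w_0=\tau$, we have $\xi\ge\xi(\tau)\ge5.5$ on $I$. Since $\omega(5.5)>0.03$, inequality (13) holds.

For $w_0=1-\tau$, we have $\xi\ge7$ and $\xi(s)/\xi(w_0)\ge\tau/(1-s)$ on $I$. Jensen's inequality and $\tau\ge\frac13$ give
$$\big\langle\ln(\xi/\xi(w_0))\big\rangle\ge\ln\frac{2\tau}{\tau+1/2}\ge\ln\frac45 .$$
The left side of (13) is thus at least $\frac12\ln5.6-\frac67>0.004$.

By (12), each of $\psi_\pm$ lies below its tangent at $r_0$. Adding the two tangents gives (8), with
$$\kappa+\theta r_0=\Phi(r_0,1-\tau)-\Phi(r_0,\tau)+(\alpha_++\alpha_-)h(\tau).$$
The difference of the $\Phi$ terms is $\int_\tau^{1-\tau}\ln\frac{m-s}{1-s}\,ds$. The interval is symmetric about $\frac12$, so this equals $z_m(\tau)=h(\tau)$. Hence (9) equals $Kh(\tau)=\ln\Lambda$.

**Step 4: the case $m<4$.** For $2<m<4$, use the constants obtained at $m=4$. Since $\theta\ge0$, expression (9) is at most $K\ln b(4)$.

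For $m\le2$, take $\alpha_+=2$ and $\alpha_-=1$. Both $(o-1)/o^2$ and $(1-o)o$ are at most $\frac14$. So (11) gives $\psi_+'\le\ln\frac98$ and $\psi_-'\le\ln\frac87$. Then (8) holds with $\kappa=3\ln2$ and $\theta=\ln\frac97$, and (9) is at most $\frac K4\ln\frac{72}7$. ∎

### A.4 Proof of Proposition 4

Slates with $C(S)<D$ contribute at most $D$ to the expectation. Let
$$Z=\sum_{S:\ \beta(S)>0,\ C(S)\ge D}\beta(S)\,C(S).$$
It remains to show that $Z\le3kK^2\Lambda$, and we may assume $Z>0$.

On pairs $(S,U)$ with $S$ in this sum and $U\subsetneq S$, define the probability distribution
$$P(S,U)=\frac1Z\min\big\{\beta(S),\ 3kK\,F_\mu(U)\,g(S)\big\}.$$
Every slate in its support has $g(S)>0$. Given $S$, draw $Y$ uniformly from the $D$ sets supplied by Proposition 1. Entropies and expectations below refer to this joint law.

We have $P(U\mid S)\le1/C(S)\le1/D$. Thus $\mathsf H(U\mid S)$ and $\mathsf H(Y\mid S)$ are both at least $\ln D$, which exceeds $\ln\Lambda$. Proposition 3 forces
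$$\mathsf H(S\mid U)-\mathsf H(S\mid Y)=\mathsf I(S;Y)-\mathsf I(S;U)\le\ln\Lambda.\tag{14}$$

The definition of $P$ gives
$$\mathsf H(S,U)\ge\ln\frac Z{3kK}+\mathbb E\ln\frac1{F_\mu(U)}+\mathbb E\ln\frac1{g(S)}.$$
By (2), $F_\mu/K$ is a probability distribution on sets of size less than $K$, and $B_\mu(Y,\cdot)$ is one on slates. Entropy is at most cross-entropy, so
$$\mathsf H(U)\le\mathbb E\ln\frac K{F_\mu(U)},\qquad \mathsf H(S\mid Y)\le\mathbb E\ln\frac1{B_\mu(Y,S)}\le\mathbb E\ln\frac1{g(S)}.$$
Subtracting these two bounds from the previous one shows that the left side of (14) is at least $\ln(Z/(3kK^2))$. Hence $Z\le3kK^2\Lambda$. ∎

### A.5 Proof of Theorem 2

**Moments.** Fix $S$. By Proposition 1, $\beta(S)T$ has the Gamma distribution with shape $k$ and rate $1$. Its mean and variance are both $k$. For $k\ge3$, its first two inverse moments are $1/(k-1)$ and $1/((k-1)(k-2))$. This proves the claim about $(k-1)/T$.

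Given $T$, the count $k\widehat W$ is Poisson with mean $\pi(S)T$. It therefore has mean $kW$ and variance $kW+kW^2$. This proves (i).

**Queries.** Let $L$ be the total length of time simulated for the clock of $\mu\in\{\beta,\pi\}$. For the logger, $L\le\max\{k,2T\}$. For the target, $L=T$. In both cases $\mathbb E[L\mid S]\le3k/\beta(S)$.

Stream $0$ makes no queries. Tokens of the other streams reach a given $U\subsetneq S$ at total rate at most $Kg(S)F_\mu(U)$. Whether a window is simulated, and how long it is, are determined independently of the tokens created in it. The expected number of simulated tokens from these streams that reach $U$ is therefore at most
$$3kK\,F_\mu(U)\,g(S)/\beta(S).\tag{15}$$
With caching, $U$ is queried at most once. So the clock makes at most $C(S)$ queries in expectation.

The backward pass makes at most $K^2D$ queries. By Proposition 4 and $D\le2\Lambda$, the total expectation over $S\sim\beta$ is at most
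$$K^2D+D+3kK^2\Lambda\le7kK^2\Lambda .$$
Only proper subsets of $S$ are ever queried, which gives the cap of $2^K-1$.

**Time.** The backward passes take $D\,\mathrm{poly}(M)$ time. In each window, we draw one Poisson count per stream, propagate the counts by multinomial draws, and obtain tick counts by binomial draws. This costs $\mathrm{poly}(M)$ per window and per subset reached in that window.

Given their number, the logger's ticks are independent and uniform in their window. Their expected total is at most $3k$, so generating them and selecting $T$ takes $O(k)$ expected time.

The target uses one window and the logger uses $1+\log_2(L/k)$. By Jensen's inequality and the bound $\log_2y\le y$, the expected number of windows given $S$ is at most
$$n(S):=3+\log_2\frac1{\beta(S)}\le3+2M+\frac{4^{-M}}{\beta(S)}.$$
The expected number of windows in which streams $t\ge1$ reach $U$ is at most the smaller of $n(S)$ and (15). The propagation therefore costs at most $\mathrm{poly}(M)\,n(S)(C(S)+1)$ in expectation. Since $C(S)+1\le2^K$,
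$$\mathbb E_\beta\big[n(S)(C(S)+1)\big]\le(3+2M)\,\mathbb E_\beta[C(S)+1]+\binom MK2^K4^{-M}.$$
The last term is at most $1$, and Proposition 4 completes the proof. ∎

### A.6 Proof of Theorem 5

Steps 1–3 assume only $K\ge2$ and $M\ge4K$. We use the standard estimates
$$\frac{e^{nh(j/n)}}{\sqrt{8j}}\le\binom nj\le e^{nh(j/n)}\qquad(1\le j<n);\tag{16}$$
see Cover and Thomas (2006, Lemma 17.5.1).

**Step 1: choosing a layer.** For $0\le j\le K$, let
$$\lambda_j=\binom Kj\binom Mj\Big/\binom M{K-j}=\frac{K!\,(M-K+j)!}{(j!)^2\,(M-j)!}.$$
For $j<K$, the ratio $\lambda_{j+1}/\lambda_j=(M-j)(M-K+j+1)/(j+1)^2$ lies in $(1,M^2/(j+1)^2]$. Also $\lambda_j\ge1$ for $j\ge K/2$.

For $j\le K/2$ we have $\lambda_j\le\binom Kj3^{2j-K}$, because $\binom M{i+1}\ge3\binom Mi$ for $i<K$. At $j=\lfloor K/8\rfloor$, this bound is at most $\frac19$ if $K\le4$. If $K\ge5$, it is at most $(e^{h(1/8)}3^{-3/4})^K<0.64^K<\frac18$.

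Let $t$ be the largest index with $\lambda_t\le\frac18$, and write $\lambda=\lambda_t$. The preceding facts give $t<K/2$ and $t+1>K/8$, and hence
$$\frac1{512m^2}\le\lambda\le\frac18.\tag{17}$$
We claim that
$$\binom Kt\ge\frac{\Lambda}{64\sqrt{8K}}.\tag{18}$$
Put $j=t+1$. Since $\binom Kt\ge\frac18\binom Kj$, it suffices to show $\binom Kj\ge\Lambda/(8\sqrt{8K})$. There are three cases, and each uses (16).

- If $j/K\le\tau$, then $\lambda_j>\frac18$ gives $\binom Kj>\frac18\binom M{K-j}/\binom Mj\ge e^{Kz_m(j/K)}/(8\sqrt{8K})$. Here $z_m(j/K)\ge h(\tau)$.
- If $\tau<j/K\le\frac12$, then $\binom Kj\ge e^{Kh(\tau)}/\sqrt{8K}$.
- Otherwise $2j=K+1$, and $\binom Kj=\frac12\binom{2j}j\ge2^K/\sqrt{8K}$.

**Step 2: the hard policy.** For each $U\subseteq[M]$ with $t\le|U|<K-t$, independently choose a uniform item $\phi(U)\notin U$. The policy $\pi_\phi$ picks $\phi(U)$ at these sets and picks uniformly at all others. A query reads at most one entry of the table $\phi$. Let $\beta$ be the uniform policy.

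Fix a slate $S$. A *chain* is a sequence $U_t\subset\dots\subset U_{K-t}\subseteq S$ with $|U_j|=j$. Its *entries* are $U_t,\dots,U_{K-t-1}$. It is *open* if $U_{j+1}=U_j\cup\{\phi(U_j)\}$ at every entry.

There are $K!/(t!)^2$ chains, and each is open with probability $p_0=(M-K+t)!/(M-t)!$. The number $X$ of open chains thus has mean $\lambda$. The first $t$ picks and the last $t$ picks are uniform, so
$$\pi_\phi(S)=\frac{X}{\binom Mt\binom{M-K+t}t},\qquad W(S)=\frac X\lambda .$$

To bound the second moment, condition on one chain being open. Chains that share no entry with it contribute at most $\lambda$ to the conditional mean of $X$. Any remaining open chain first meets it at an entry of some size $j$, and coincides with it from there on. There are at most $j!/t!$ choices for the earlier part. The expected number of such open chains is therefore at most
$$\prod_{i=t}^{j-1}\frac{i+1}{M-i}\le3^{-(j-t)}.$$
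Summing over $j\ge t$ gives $\mathbb E X^2\le\lambda(\lambda+\frac32)\le2\lambda$.

Let $G=\mathbf 1\{X>0\}$ and $q=\mathbb EG$. By symmetry, $q$ does not depend on $S$. The Cauchy–Schwarz and Markov inequalities, together with (17), give
$$\frac\lambda2\le q\le\lambda\le\frac18,\qquad \mathbb E_\phi W(S)^2\le\frac2\lambda\le2^{10}m^2.\tag{19}$$

**Step 3: few queries reveal little about $G$.** Let a deterministic adaptive algorithm read a set $\mathcal Q$ of entries of $\phi$ and output $f\in\{0,1\}$. We show that
$$|\mathrm{Cov}(f,G)|\le\lambda\,\mathbb E|\mathcal Q|\Big/\binom Kt.\tag{20}$$

Form $\phi'$ by resampling the entries in $\mathcal Q$. Given the transcript, the unread entries are still independent and uniform. Hence $\phi'$ has the law of $\phi$ and is independent of the transcript. It follows that
$$\mathrm{Cov}(f,G)=\mathbb E\big[f\,(G(\phi)-G(\phi'))\big].$$

Call a chain *touched* if one of its entries lies in $\mathcal Q$. If $G(\phi)>G(\phi')$, some touched chain is open for $\phi$. If $G(\phi)<G(\phi')$, some touched chain is open for $\phi'$.

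For a fixed chain, being touched is independent of being open for $\phi'$. It is also independent of being open for $\phi$. To see this, run the algorithm until it first asks for an entry of the chain. Whether this ever happens depends only on entries outside the chain.

Each of the events $G(\phi)>G(\phi')$ and $G(\phi)<G(\phi')$ therefore has probability at most $p_0$ times the expected number of touched chains. A set of size $j\in[t,K-t]$ lies on at most a fraction $1/\binom Kj\le1/\binom Kt$ of all chains. Both probabilities are thus bounded by the right side of (20). The two events contribute to the covariance with opposite signs, so (20) follows.

**Step 4: proof of (b).** Take a uniformly distributed context from a set of size $n$, and give each context an independent table $\phi_x$. Declare each context *linked* independently with probability $s\in[0,\frac34]$. In a linked context the reward is $G(\phi_x,S)$. In any other context it is an independent Bernoulli$(q)$ variable.

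The target is supported on slates with $G=1$. Its value is thus $1$ in a linked context and $q$ otherwise. Fix $N$ and let $n\to\infty$. With probability tending to one, the logged contexts are distinct. By the law of large numbers and (19), the following also hold with probability tending to one:

- The instance satisfies $\mathbb E_\beta[W^2]\le2^{11}m^2$.
- The value satisfies $V(\pi)\le\frac18$ if $s=0$, and $V(\pi)\ge0.7$ if $s=\frac34$.

Condition from now on on the logged contexts being distinct. Let $f$ indicate that the estimate exceeds $0.4$, and let $P(s)=\mathbb E f$. The accuracy assumption gives
$$P(\tfrac34)-P(0)\ge\tfrac13-o(1).\tag{21}$$
The link indicators of the $N$ records are independent, and those of unlogged contexts have no effect. Differentiating the product measure gives
$$P'(s)=\sum_{i=1}^N\Big(\mathbb E[f\mid i\text{ linked}]-\mathbb E[f\mid i\text{ unlinked}]\Big).$$

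Fix $i$, and fix all randomness except the table, link indicator and reward of record $i$. Suppose this reward is set to $e\in\{0,1\}$. Let $f_e$ be the resulting output, and let $Q_e$ be the number of queries at this record's context. Both are functions of the table. By (19) and (20), the conditional version of the $i$th difference is
$$\begin{aligned}
\mathbb E[f_1G+f_0(1-G)]-q\,\mathbb Ef_1-(1-q)\,\mathbb Ef_0
&=\mathrm{Cov}(f_1,G)-\mathrm{Cov}(f_0,G)\\
&\le\frac2{\binom Kt}\big(q\,\mathbb EQ_1+(1-q)\,\mathbb EQ_0\big).
\end{aligned}$$
After averaging over the fixed randomness, the last bracket is the expected number of queries at this context given that it is unlinked. That is at most $1/(1-s)\le4$ times the unconditional expectation.

Summing over the distinct contexts gives $P'(s)\le8Q/\binom Kt$. Integrating over $[0,\frac34]$ and using (21) yields $Q\ge\binom Kt/18$. Now (18) proves (b).

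**Step 5: proof of (a).** Reserve an item $*$, and apply Steps 1–3 to the other items with parameters $(M-1,K-1)$. In this step $t,\lambda,q,\beta,\pi_\phi$ refer to those parameters. Define $\mu_\phi$ as an equal mixture of two procedures:

- Pick $*$ first, and then pick uniformly.
- Follow $\pi_\phi$ for $K-1$ steps, and pick $*$ last.

A nonempty incomplete slate identifies the procedure by whether it contains $*$. So $\mu_\phi$ is set-sufficient, and each query reads at most one entry of $\phi$. Moreover,
$$\mu_\phi(S\cup\{*\})=\tfrac12\beta(S)\,(1+X/\lambda).$$
This equals $\beta(S)/2$ when $G=0$, and is at least $9\beta(S)/2$ when $G=1$.

Suppose the algorithm has expected cost at most $Q$ on slates drawn from each $\mu_\phi$. Give it $*$ followed by a uniform ordered slate. This is the logged law conditioned on an event of probability $\frac12$, so the expected cost is at most $2Q$. The input is also independent of $\phi$.

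Let $f$ indicate that the output exceeds $\beta(S)$. For every table and input, $f=G$ with probability at least $\frac23$. Hence
$$\mathrm{Cov}(f,G)\ge\frac{q(1-q)}3\ge\frac{7\lambda}{48}.$$
Now apply (20) for each fixed input and random seed. The conditional mean of $G$ is always $q$, so the conditional covariances average to $\mathrm{Cov}(f,G)$. This gives $\mathrm{Cov}(f,G)\le2\lambda Q/\binom{K-1}t$, and therefore $Q\ge\binom{K-1}t/14$.

Finally, $(M-1)/(K-1)\ge m$, and $b$ is increasing and less than $2$ on $[4,\infty)$. So $b\big(\frac{M-1}{K-1}\big)^{K-1}\ge\Lambda/2$, and (18) proves (a). ∎

## B Limitations and scope

**Random weights and average cost.** Bi-Flow does not return exact propensities, so it is consistent with the lower bound of Xie et al. Its accuracy guarantee holds for every slate the logger can produce. Its cost guarantee holds for every pair of policies, but is an expectation over the logged slate and the simulation.

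**Range of optimality.** The base is proved optimal only for $M\ge4K$. For smaller catalogs, the stated bases are upper bounds.

**Small slates.** The bound $7kK^2\Lambda$ exceeds $2^K$ at the slate sizes tested by Xie et al. Caching ensures that Bi-Flow never uses more queries than Forward-DP, but we claim no practical speedup at those sizes.
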